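# Independence, Equivalence and Learning for Unfaithful Distributions: The Minimal Dependence Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint-based causal discovery is justified by the fact that almost every distribution on a DAG has exactly the independencies given by d-separation. XOR-type mechanisms fall outside this theory. We develop the corresponding theory for them. Each node of a DAG may be independent of any prescribed subsets of its parents. We give a polynomial-time criterion, minimal-dependence (MD) separation, and prove that it is sound and complete. On every finite state space, almost every distribution with the prescribed independencies has exactly those given by the criterion. We then characterize when two such networks define the same model. Finally, for bounded in-degree, we recover the whole equivalence class in polynomial time, with a finite-sample guarantee, under an assumption that holds almost everywhere in every one of these models.

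## 1 INTRODUCTION

A structural causal model (SCM) generates each variable from its direct causes and an independent noise term. Learning its directed acyclic graph (DAG) from observational data rests on three theorems. First, d-separation gives precisely the conditional independencies that the DAG forces [Geiger et al., 1990]. Second, almost every distribution on the DAG is *faithful*, that is, has no further independence [Meek, 1995]. Third, two DAGs define the same model if and only if they share their skeleton and immoralities [Verma and Pearl, 1990]. The PC algorithm recovers this equivalence class [Spirtes et al., 2000].

These theorems do not describe systems that contain an XOR gate or a purely epistatic trait [Culverhouse et al., 2002]. There, a variable depends on several causes jointly and on none of them alone, so the distribution lies in the null set that the second theorem discards. The response has been to postulate weaker assumptions. These include adjacency faithfulness [Ramsey et al., 2006], which XOR still violates, 2-adjacency faithfulness [Marx et al., 2021], and, for Markov blankets, $k$-order faithfulness [Lee et al., 2026].

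Ramazi and Kalantari [2026] isolated the general pattern, a *minimal dependence*. They introduced minimal-dependence faithfulness and the MD-PC algorithm, whose dependence test ranges over all conditioning sets. They left open broader forms of unfaithfulness, finite-sample guarantees, and whether the usual minimality assumptions imply theirs. Hourican et al. [2026] found that simple XOR networks can admit no DAG at all under a strict reading of 2-adjacency faithfulness. None of these works determines which independencies a network with such mechanisms actually has. Without that, one cannot tell which assumption is typical or what is identifiable.

We prove all three classical theorems for networks with arbitrary minimal dependences of nodes on their parents. The criterion prunes the DAG and then applies d-separation (Theorem 1). It also covers hidden variables. Equivalence is decided by a family of node sets (Theorem 2), and the equivalence class can be learned in polynomial time for bounded in-degree (Theorem 3). We also answer the question on minimality assumptions in the negative.

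## 2 PROBLEM FORMULATION

Let $V$ be a set of $N$ variables, each with a fixed finite state space of size at least two. In a DAG $\mathcal G$ over $V$, the *family* of a node $v$ is $\mathrm{Pa}_v\cup\{v\}$, and a *root* is a node without parents. The DAG is an *I-map* for $P$ if $P$ factorizes according to it. In a statement $A\perp B\mid C$, the three sets are disjoint and $A,B$ are nonempty.

**Example 1 (XOR of correlated causes)** *Let $Y_2$ be a fair bit, and let*
$$Y_1:=Y_2\oplus \mathrm{Bernoulli}(0.3),\qquad X:=Y_1\oplus Y_2\oplus\mathrm{Bernoulli}(0.1).$$
*The only independencies are $X\perp Y_1$ and $X\perp Y_2$. The sparsest I-maps are $X\to Y_1\leftarrow Y_2$ and $X\to Y_2\leftarrow Y_1$, and both mistake the effect $X$ for a cause.*

Minimal-dependence faithfulness [Ramazi and Kalantari, 2026, Assumption 3] does not cover this example. It allows an edge between $X$ and $Y_i$ only if $X$ belongs to a minimal dependence of $Y_i$. Such a set is either a single variable dependent on $Y_i$, or consists of at least two variables that are each independent of $Y_i$. Neither $\{X\}$ nor $\{X,Y_{3-i}\}$ qualifies, so no I-map satisfies the assumption. We therefore make the unfaithfulness part of the model.

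**Definition 1 (MD network)** *An* MD network *$\mathcal N$ is a DAG $\mathcal G$ together with, for each node $v$, a collection of subsets of $\mathrm{Pa}_v$, called* silent. *The collection contains $\emptyset$ and is closed under taking subsets. The* model *$\mathcal M(\mathcal N)$ consists of the distributions that have $\mathcal G$ as an I-map and satisfy*
$$v\perp F\qquad\text{for every node } v \text{ and every nonempty silent set } F \text{ of } v.$$

If $\mathrm{Pa}_v$ is itself silent, deleting the arrows into $v$ leaves the model unchanged, and we always do so.

A node is *ordinary* if only $\emptyset$ is silent. It is *pure* if it has at least two parents and all proper subsets of them are silent, like $X$ in Example 1. Other choices describe mixtures of main effects and interactions, or a direct effect that cancels all indirect ones. The parents may be biased and mutually dependent. The minimal non-silent sets of $v$ play the role of its minimal dependences.

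**Problem 1 (Separation)** *Which conditional independencies hold throughout $\mathcal M(\mathcal N)$? Does a typical member have any others?*

**Problem 2 (Equivalence)** *When do two MD networks have the same model?*

**Problem 3 (Structure learning)** *Given a typical $P\in\mathcal M(\mathcal N)$, find all networks that have the same model as $\mathcal N$.*

## 3 MINIMAL-DEPENDENCE SEPARATION

We first give the word "typical" a meaning by putting coordinates on the model.

**Definition 2 (Interaction sets)** *The family $\mathcal S(\mathcal N)$ of* interaction sets *consists of all singletons and all sets $S\cup\{v\}$, where $S\subseteq\mathrm{Pa}_v$ is not silent for $v$.*

Let $p$ be the density of $P$ relative to the uniform distribution. It has a unique orthogonal decomposition $p=1+\sum_{T\ne\emptyset}p_T$, where $p_T$ depends only on the variables in $T$ and averages to zero in each of them. The marginal density on $K$ is
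$$p^K=1+\sum_{\emptyset\neq T\subseteq K}p_T .$$

**Proposition 1** *The map $P\mapsto\eta=(p_T)_{T\in\mathcal S(\mathcal N)}$ is a bijection from the strictly positive members of $\mathcal M(\mathcal N)$ onto an open set containing $0$. Its inverse is rational.*

"Almost every $P\in\mathcal M(\mathcal N)$" refers to Lebesgue measure in $\eta$. If all nodes are ordinary, the null sets are those of Meek [1995]. Parametrizing through a sequence of marginals is in the spirit of Bergsma and Rudas [2002].

### 3.1 THE SEPARATION CRITERION

An XOR gate is invisible if one of its inputs leaves no other trace on the variables under consideration. The following definition says what counts as a trace.

**Definition 3 (Exposed parent)** *Let $U\subseteq V$. A parent $u$ of $v$ is* exposed *if there is a sequence $u=u_0,u_1,\dots,u_k$, with $k\ge0$, such that*

1. *$u_k\in U\cup\{v\}$;*
2. *none of $u_1,\dots,u_k$ is a parent of $v$;*
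3. *every two consecutive nodes lie in the family of some node other than $v$.*

**Definition 4 (MD-separation)** *The* pruned network *$\mathcal N_U$ is obtained as follows.*

1. *Delete every node outside $U$ that has no directed path to $U$.*
2. *If the exposed parents of some non-root $v$ form a silent set, delete all arrows into $v$ and return to step 1.*

*Exposure is always evaluated in the current graph. Sets $A$ and $B$ are* MD-separated *given $C$ if they are d-separated given $C$ in $\mathcal N_{A\cup B\cup C}$.*

Pruning takes polynomially many graph searches and look-ups of silent sets. The next theorem holds for every order of the deletions, so the verdict does not depend on that order.

**Theorem 1** *For every MD network $\mathcal N$ and all finite state spaces, the following are equivalent:*

1. *$A$ and $B$ are MD-separated given $C$;*
2. *$A\perp B\mid C$ holds for every $P\in\mathcal M(\mathcal N)$;*
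3. *$A\perp B\mid C$ holds on a subset of $\mathcal M(\mathcal N)$ of positive measure.*

*Hence the conditional independencies of almost every $P\in\mathcal M(\mathcal N)$ are exactly the MD-separations.*

Completeness is the hard direction. The classical proof keeps one active trail and switches off the rest of the network. Here that would also switch off the pure nodes on the trail. Moreover, each mechanism must be tuned to the distribution of its parents, and the tuning could cancel the dependence that we want to exhibit. We expand the distribution in a power series and find a term that no tuning can reach.

**Example 2 (A false collider)** *Take the ordinary arrows $Z\to L_1$, $Z\to L_2$ and $L_1\to X$, and a pure node $Y$ with parents $L_1,L_2$. For $U=\{X,Y\}$, the only exposed parent of $Y$ is $L_1$. The arrows into $Y$ are deleted, and $X\perp Y$. If $U$ contains $Y$ and $Z$, both parents are exposed. It follows that, for almost every $P$, the only independence among $X,Y,Z$ is $X\perp Y$. This is the pattern of $X\to Z\leftarrow Y$, although $Z$ causes both $X$ and $Y$.*

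**Example 3 (Cascades)** *Let $U$ be the vertex set of an undirected graph, and replace every edge by a root that is a parent of both endpoints. Declare all sets of at most two parents silent. A vertex loses its arrows once at most two of its neighbors still have theirs. So two vertices are almost surely dependent given the rest of $U$ if they lie in the same component of the 3-core, the largest subgraph of minimum degree at least three. Otherwise they are independent given the rest of $U$.*

### 3.2 THE CASE OF HIDDEN VARIABLES

Theorem 1 applies to any subset of observed variables. Under faithfulness, causal inference with hidden variables rests on two rules [Claassen and Heskes, 2011]. A variable needed to create an independence is an ancestor, and a variable that destroys an independence is not. Example 2 shows that the second rule can fail almost everywhere in an MD model. The first always survives.

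**Corollary 1** *For every MD network and almost every $P$ in its model, every inclusion-minimal set $C$ with $A\perp B\mid C$ consists of ancestors of $A\cup B$.*

For instance, suppose that $b\perp c\mid a$ and $a\perp e\mid\{b,c\}$, with both conditioning sets minimal. Then $a$ is an ancestor of $b$ or $c$, say of $b$. Each of $b,c$ is an ancestor of $a$ or $e$. By acyclicity, $a$, $b$ and $c$ are all causes of $e$, whatever hidden variables and silent sets are present.

### 3.3 THE EQUIVALENCE CLASS

From now on all variables are observed. The interaction sets can be read from the distribution.

**Definition 5 (Inseparable set)** *A statement $a\perp b\mid C$* splits *$T$ if $\{a,b\}\subseteq T\subseteq\{a,b\}\cup C$. A nonempty set is* inseparable *in $P$ if no statement that splits it holds in $P$.*

**Proposition 2** *Let $\mathcal N$ have in-degree at most $d$, and let $T\neq\emptyset$.*

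1. *If $T\notin\mathcal S(\mathcal N)$, then $T$ is split by a statement on at most $|T|+d$ variables that holds throughout $\mathcal M(\mathcal N)$.*
2. *If $T\in\mathcal S(\mathcal N)$, then $T$ is inseparable in almost every $P\in\mathcal M(\mathcal N)$.*

Applied to ordinary networks, part 1 says that an inseparable set carries a directed star in every I-map. This extends the directed-star result of Ramazi and Kalantari [2026, Corollary 2] and needs no faithfulness assumption.

**Theorem 2** *For MD networks $\mathcal N$ and $\mathcal N'$ over $V$, the following are equivalent:*

1. *they have the same MD-separations;*
2. *$\mathcal M(\mathcal N)=\mathcal M(\mathcal N')$;*
3. *$\mathcal S(\mathcal N)=\mathcal S(\mathcal N')$.*

We call such networks *equivalent*. Their skeletons may differ. The condition is especially simple for *parity networks*, in which every node is ordinary or pure. The *ordinary part* of a parity network is the DAG formed by the arrows into ordinary nodes.

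**Corollary 2** *Two parity networks are equivalent if and only if their ordinary parts have the same skeleton and immoralities, and their pure nodes have the same families as unordered sets.*

Thus the center of an isolated XOR is undetermined. In Example 1, neither $Y_i$ can be the center, because an ordinary edge joins them. So $X$ is the effect in every equivalent parity network. If the true network has no pure node, allowing pure nodes does not enlarge its equivalence class.

For ordinary DAGs, $\mathcal S(\mathcal N)$ is the characteristic imset of Studený et al. [2010]. Hu and Evans [2020] proved analogues of Proposition 2 and Theorem 2 for ancestral graphs. Neither class can represent a minimal dependence of size two or more. Our proof of Theorem 2 borrows the entropy functional attached to an imset. Such a functional need not define the model [Hu and Evans, 2022], so we use only its critical points near the uniform distribution.

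### 3.4 RELATION TO OTHER TYPES OF FAITHFULNESS

Learning needs only a small part of the typical behavior in Theorem 1.

**Assumption 1 (Interaction faithfulness)** *$P\in\mathcal M(\mathcal N)$, and every interaction set of $\mathcal N$ is inseparable in $P$.*

By Proposition 2, this holds almost everywhere in every MD model. It does not require positivity. It holds in Example 1 and for the deterministic XOR of independent fair bits. For ordinary networks it amounts to adjacency faithfulness together with the collider half of orientation faithfulness [Ramsey et al., 2006].

In contrast, minimal-dependence faithfulness fails almost everywhere in the model of Example 1, and so does the sparsest Markov representation (SMR) assumption of Raskutti and Uhler [2018]. Ramazi and Kalantari [2026] asked whether SGS-minimality, P-minimality, frugality or SMR implies minimal-dependence faithfulness. A unique sparsest I-map has all four properties, so the answer is negative.

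**Proposition 3** *Let $\mathcal N$ have the arrows $Z_1\to Y_2\leftarrow Z_2$ and $Y_1\to X\leftarrow Y_2$. Let its only nonempty silent set be $\{Y_1\}$, for $X$. For almost every $P\in\mathcal M(\mathcal N)$, the true DAG is the unique sparsest I-map and violates minimal-dependence faithfulness.*

The mechanism of $X$ has the pattern of an XOR with one biased input, which Hourican et al. [2026] noted as a difficulty for 2-adjacency faithfulness.

## 4 MD-ELIMINATION ALGORITHM

What can be identified depends on which mechanisms are considered possible. The *pattern* of a node is its collection of non-silent sets. Their union is the parent set, and a root has the empty pattern. *Restricting* a pattern to a set $R$ keeps the members contained in $R$. A class $\mathcal C$ of patterns is *hereditary* if it is closed under relabeling and restriction. Examples are the ordinary patterns, the ordinary and pure patterns together, and all patterns.

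Algorithm 1 first finds the interaction sets $\mathcal S$. It then removes nodes one at a time, as in the sink elimination of Dor and Tarsi [1992]. For $v\in R\subseteq V$, let
$$\mathcal A_v(R)=\{S:\ \emptyset\ne S\subseteq R\setminus\{v\},\ S\cup\{v\}\in\mathcal S\}.$$
Call $v$ *removable from $R$* if $\mathcal A_v(R)$ is a pattern in $\mathcal C$.

The class is displayed as a *dashed PDAG*, following Ramazi and Kalantari [2026]. An adjacency that is present in all members is solid, and it is directed if they all orient it alike. An adjacency that is present in some members only is dashed.

**Theorem 3** *Fix $d\ge1$ and a hereditary class $\mathcal C$. Let $\mathcal N$ have in-degree at most $d$ and patterns in $\mathcal C$, and let Assumption 1 hold. Algorithm 1 runs in polynomial time and uses at most $N^{2d+1}$ independence tests, each on at most $2d+1$ variables. It returns a network equivalent to $\mathcal N$, and the dashed PDAG of all equivalent networks with patterns in $\mathcal C$.*

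**Remark 1** *By Theorem 2, the networks in this class generate identical sets of distributions, so observational data cannot exclude any of them. Tests on $2d+1$ variables were used by Wocjan et al. [2002] to find an I-map when the causal order is given. No order is given here.*

### 4.1 FINITE-SAMPLE GUARANTEE

Define the *discrepancy* of $a\perp b\mid C$ as $\|P(a,b,C)-P(a,C)P(b\mid C)\|_1$. Let $\gamma>0$ be a lower bound on the discrepancies of the tested statements that split an interaction set. Such a bound exists under Assumption 1.

**Corollary 3** *In Theorem 3, suppose that each variable has at most $r$ states. Accept an independence when its empirical discrepancy is below $\gamma/2$. Given*
$$m\ge128\,\gamma^{-2}\big(r^{2d+1}+(2d+1)\ln N+\ln(1/\alpha)\big)$$
*independent samples, the output is correct with probability at least $1-\alpha$.*

## 5 CONCLUSION

We determined all conditional independencies forced by minimal dependences of nodes on their parents, and showed that typical distributions have no others. This led to an exact description of equivalence and to a polynomial-time algorithm for bounded in-degree. The results concern finite state spaces and silent sets that lie inside parent sets. They do not cover a cancellation between two indirect paths whose endpoints are nonadjacent. Such cancellations, and equivalence in the presence of hidden variables, are left for future work.

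## A APPENDIX

The words "precedes", "predecessor" and "last" refer to a fixed topological order. The *moral graph* of a DAG joins every two nodes that lie in a common family. We use the criterion of Lauritzen et al. [1990]: $A$ and $B$ are d-separated given $C$ if and only if $C$ separates them in the moral graph of the sub-DAG on $A\cup B\cup C$ and its ancestors.

**Proof of Proposition 1.** Compare components in the identity $p^{F\cup\{v\}}=p^Fp^{\{v\}}$. This shows that the silence constraints at $v$ are equivalent to
$$p_{F\cup\{v\}}=p_F\,p_{\{v\}}\qquad\text{for all nonempty silent }F.$$
Every other component $p_{S\cup\{v\}}$ with $S\subseteq\mathrm{Pa}_v$ is a coordinate of $\eta$. So $\eta$ and the distribution of the predecessors of $v$ determine the density of the family of $v$. Dividing by $p^{\mathrm{Pa}_v}$ gives the conditional density of $v$. By induction, $P$ is a rational function of $\eta$.

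Conversely, run this recursion from any $\eta$. If all the family densities that it produces are positive, it defines a positive member of the model with coordinates $\eta$. This condition is open, and it holds at $\eta=0$, which gives the uniform distribution. □

**Proof of Theorem 1.** Put $U=A\cup B\cup C$. Clearly 2 implies 3. Step 1 shows that 1 implies 2, and Steps 2–6 show that 3 implies 1.

*Step 1: Soundness.* It suffices to show that every $P\in\mathcal M(\mathcal N)$ agrees on $U$ with a member of $\mathcal M(\mathcal N_U)$. Deleting the nodes without a directed path to $U$ is marginalization onto an ancestral set. So consider the deletion of the arrows into $v$, and let $F$ be the silent set of its exposed parents.

Let $\Gamma$ be the graph that joins two nodes when they share a family other than that of $v$. Let $H$ be the set of nodes reachable from $\mathrm{Pa}_v\setminus F$ in $\Gamma-F$. Then $H$ is disjoint from $U\cup\{v\}$. Otherwise, the final parent of $v$ on a connecting path would be exposed and lie outside $F$.

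Let $D$ be the set of proper descendants of $v$. Each node of $D$ has a directed path to $U$ inside $D$, and this is a path in $\Gamma-F$. Hence $D\cap H=\emptyset$. It follows also that no node of $D$ has a parent in $H$.

Partition the nondescendants of $v$ into $H$, $F$ and the rest $R$. They form an ancestral set whose moral graph is contained in $\Gamma$, so $H\perp R\mid F$. Also $v\perp R\mid H\cup F$, since $\mathrm{Pa}_v\subseteq H\cup F$. Contraction gives $v\perp R\mid F$. Together with $v\perp F$, this yields
$$v\perp F\cup R .$$

Now replace the factor $P(v\mid\mathrm{Pa}_v)$ by $P(v)$. The distribution of $F\cup R\cup\{v\}$ is unchanged. Since the mechanisms of $D$ do not involve $H$, the distribution of $V\setminus H\supseteq U$ is unchanged as well. So is the distribution of the nondescendants of $v$. Every family other than that of $v$ lies in one of these last two sets, so all other silence constraints still hold.

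*Step 2: A connected set of families.* Suppose that $A$ and $B$ are not MD-separated given $C$. Until Step 6 we work in $\mathcal N_U$ and call the nodes outside $U$ *hidden*. A shortest path from $A$ to $B$ that avoids $C$ in the moral graph joins some $a\in A$ to some $b\in B$ through hidden nodes only.

For a non-root $w$, let $K_w$ consist of the members of its family that lie in $U$ or in the family of another non-root. Every hidden node has a child, so $w\in K_w$. The exposed parents of $w$ also belong to $K_w$. Since pruning has stopped,
$$K_w\setminus\{w\}\text{ is not silent for }w. \tag{1}$$

Link two non-roots when their families share a hidden node. The families along the path from $a$ to $b$ belong to one connected component $\mathcal W$ of this relation. For $W\subseteq\mathcal W$, write $K(W)=\bigcup_{w\in W}K_w$. Put $U^*=U\cap K(\mathcal W)$, so that $a,b\in U^*$. We need three properties.

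(a) Every hidden node of $K(\mathcal W)$ lies in $K_w$ for at least two $w\in\mathcal W$.

(b) If $\mathcal W$ is partitioned into nonempty sets $W_1,W_2$, then $K(W_1)\cap K(W_2)$ contains a hidden node.

(c) Let $v$ be the last node of $W\subseteq\mathcal W$, and let $F$ be silent for $v$. Then the set $J=K(W)\setminus(F\cup\{v\})$ meets $U\cup K(\mathcal W\setminus W)$.

Properties (a) and (b) follow from the definitions. Suppose that (c) fails. The exposed parents of $v$ do not form a silent set, so one of them, $u_0$, lies outside $F$. Then $u_0\in J$. Take a shortest sequence $u_0,\dots,u_k$ as in Definition 3.

Assume that $u_i\in J$. Then $u_i$ is hidden and differs from $v$, so $i<k$. Let $w\neq v$ be a node whose family contains $u_i$ and $u_{i+1}$. As $u_i$ is hidden and lies in $K(W)$, we have $w\in\mathcal W$ and $u_i\in K_w$. As $u_i\notin K(\mathcal W\setminus W)$, we have $w\in W$. So $w$ precedes $v$, and $u_{i+1}\ne v$. Also $u_{i+1}\notin F$, by Definition 3.

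If $i+1=k$, then $u_{i+1}\in U$. Otherwise $u_{i+1}$ shares a family with $u_{i+2}$, and by minimality this is not the family of $w$. In both cases $u_{i+1}\in K_w$, so $u_{i+1}\in J$. By induction $u_k\in J$, which is impossible. This proves (c).

*Step 3: Binary members of the model.* Fix $t\in\mathbb R$. The two solutions of $x^2=tx+1$ have opposite signs, so they carry a positive distribution $\mu$ with mean zero. Its variance is one. Let every variable $x_u$ take these two values. The monomials $x_T=\prod_{u\in T}x_u$ form an orthonormal basis under the product of copies of $\mu$. In Steps 3–5, densities are relative to this product.

Give each node outside $\mathcal W$ the mechanism $\mu$, regardless of its parents. Give each $v\in\mathcal W$ the mechanism $\mu(x_v)(1+f_v)$, defined in topological order as follows. Let
$$D_v=\prod_{w\in\mathcal W,\ w\text{ precedes }v}(1+f_w),$$
and let $\Pi_v$ be the orthogonal projection onto the span of the $x_{F\cup\{v\}}$ with $F$ silent for $v$. For real parameters $\theta=(\theta_w)_{w\in\mathcal W}$, let $f_v$ solve the linear equation
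$$f_v=\theta_v\,x_{K_v}-\Pi_v\big((D_v-1)f_v\big). \tag{2}$$

At $\theta=0$ we have $D_v=1$. So for small $\theta$ the solution is unique, analytic in $\theta$, and divisible by $\theta_v$. It equals $x_v$ times a function of the parents of $v$. Hence the mechanism is normalized and positive.

By (1), $\Pi_v x_{K_v}=0$. Applying $\Pi_v$ to (2) therefore gives $\Pi_v(D_vf_v)=0$. The joint density of $v$ and its predecessors is $D_v+D_vf_v$. Its marginal on $F\cup\{v\}$, for silent $F$, thus does not involve $x_v$. So $v\perp F$, and the distribution belongs to $\mathcal M(\mathcal N_U)$.

Let $Z$ be its marginal density on $U$. It is obtained from $\prod_{w\in\mathcal W}(1+f_w)$ by discarding every $x_T$ with $T\not\subseteq U$. If $A\perp B\mid C$ holds, then $\log Z$ is a function of $A\cup C$ plus a function of $B\cup C$. In that case the coefficient of $x_{U^*}$ in $\log Z$ is zero. We show that this coefficient is nonzero for some $t$ and $\theta$.

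*Step 4: A degree count.* Expand all functions as power series in $\theta$. Since $D_v-1$ vanishes at $\theta=0$, equation (2) determines the coefficients recursively, and they are polynomials in $t$. Discard all multiples of any $\theta_w^2$. What remains is a linear combination of *terms* $t^k\theta_Wx_T$, where $\theta_W=\prod_{w\in W}\theta_w$. Define the *slack* of such a term as
$$s=\sum_{w\in W}|K_w|-2|K(W)|+|T|-k .$$
Call the term *regular* if $T\subseteq K(W)$ and $s\ge0$. The terms $1$ and $\theta_vx_{K_v}$ are regular, with slack zero.

Multiply two regular terms with disjoint sets $W_1,W_2$, using
$$x_{T_1}x_{T_2}=\sum_{I\subseteq T_1\cap T_2}t^{|I|}\,x_{(T_1\triangle T_2)\cup I}.$$
Each resulting term has slack
$$s=s_1+s_2+2\big(|K(W_1)\cap K(W_2)|-|T_1\cap T_2|\big).$$
So it is regular, and it can have slack zero only if
$$K(W_1)\cap K(W_2)=T_1\cap T_2. \tag{3}$$
Projections merely discard terms. By (2) and induction, all terms of $f_v$, $Z$ and $\log Z$ are regular.

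*Step 5: A term that cannot cancel.* Let $\tau$ be the term with $W=\mathcal W$, $T=U^*$ and slack zero. We compute its coefficient in
$$\log Z=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}(Z-1)^j.$$

For $j\ge2$, a contribution to $\tau$ comes from a term of $Z-1$ times a term of $(Z-1)^{j-1}$. Here $W_1,W_2$ are nonempty and partition $\mathcal W$, while $T_1,T_2\subseteq U$. Then (3) contradicts (b). So $\tau$ has the same coefficient in $\log Z$ as in $Z$, and hence as in $\prod_w(1+f_w)$.

Write $f_v=\theta_vx_{K_v}+g_v$. The difference
$$\prod_w(1+f_w)-\prod_w(1+\theta_wx_{K_w})$$
is a sum of products of some $g_v$ with a combination of regular terms. By (2), a term of $g_v$ has $T_1=F\cup\{v\}$ with $F$ silent, and $v$ is the last node of its set $W_1$. To contribute to $\tau$, it must be multiplied by a term with $W_2=\mathcal W\setminus W_1$.

By (c), some $u\in K(W_1)\setminus T_1$ lies in $K(W_2)$ or in $U$. If $u\in K(W_2)$, then (3) fails. Otherwise $u\in U^*$ but $u\notin T_1\cup T_2$, so the product does not contain $x_{U^*}$. The difference therefore contributes nothing to $\tau$.

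It remains to examine
$$\prod_{w\in\mathcal W}\theta_wx_{K_w}=\theta_{\mathcal W}\prod_{u\in K(\mathcal W)}x_u^{n_u},$$
where $n_u$ counts the $w\in\mathcal W$ with $u\in K_w$. We have $x^n=m_n+m_{n+1}x$, where $m_0=1$, $m_1=0$ and $m_{n+2}=t\,m_{n+1}+m_n$. For $n\ge2$, the polynomial $m_n(t)$ is monic of degree $n-2$. The coefficient of $\theta_{\mathcal W}x_{U^*}$ is
$$\prod_{u\in K(\mathcal W)\setminus U}m_{n_u}\ \prod_{u\in U^*}m_{n_u+1}.$$
By (a), it is monic of degree $\sum_w|K_w|-2|K(\mathcal W)|+|U^*|$. This is the degree at which the slack is zero. Hence $\tau$ has coefficient $1$ in $\log Z$.

*Step 6: Conclusion.* The coefficient of $\theta_{\mathcal W}x_{U^*}$ in $\log Z$ is thus a nonzero polynomial in $t$. Fix $t$ at which it does not vanish. The coefficient of $x_{U^*}$ is then a nonzero analytic function of $\theta$. Some small $\theta$ therefore gives a positive member of $\mathcal M(\mathcal N_U)$ that violates $A\perp B\mid C$.

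Restore the deleted nodes as independent uniform variables. Every node that was deleted or lost its arrows is independent of its original parent set, and the other nodes keep their constraints. So the distribution belongs to $\mathcal M(\mathcal N)$. For larger state spaces, split one of the two states of each variable at random, using independent noise. This preserves positivity, membership in the model, and the dependence.

By Proposition 1, the statement $A\perp B\mid C$ is a system of rational equations in $\eta$. It fails at one point, so it holds only on a null set. The last assertion of the theorem follows because there are finitely many statements. □

**Proof of Corollary 1.** Take $P$ whose independencies are exactly the MD-separations, and put $U=A\cup B\cup C$. Then $C$ d-separates $A$ and $B$ in $\mathcal N_U$. Let $C'$ consist of the members of $C$ that are ancestors of $A\cup B$ in $\mathcal N_U$. The moral graph for $A\cup B\cup C'$ is a subgraph of that for $U$, and it contains no node of $C\setminus C'$. So $C'$ also d-separates $A$ and $B$ in $\mathcal N_U$. By Step 1 above, $A\perp B\mid C'$ holds in $P$. Minimality gives $C=C'$, and ancestors in $\mathcal N_U$ are ancestors in $\mathcal N$. □

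**Proof of Proposition 2.** For part 1, let $v$ be the last node of $T$. If $T\setminus\{v\}\subseteq\mathrm{Pa}_v$, then this set is nonempty and silent, so $v\perp b\mid T\setminus\{v,b\}$ for any $b$ in it. Otherwise choose $b\in T$ outside the family of $v$. The Markov property gives $v\perp b\mid(T\cup\mathrm{Pa}_v)\setminus\{v,b\}$.

For part 2, let $a\perp b\mid C$ split $T$, and put $K=\{a,b\}\cup C$. Set the coordinate $p_T$ equal to $\varepsilon g$ for a fixed $g\ne0$, and set all other coordinates of $\eta$ to zero. Then $p=1+O(\varepsilon)$, so the $T$-component of $\log p^K$ is $\varepsilon g+O(\varepsilon^2)$. The independence would force this component to vanish. It therefore fails for small $\varepsilon\ne0$, and hence, by Proposition 1, almost everywhere. □

**Proof of Theorem 2.** Each model is defined by conditional independencies. By Theorem 1, these are MD-separations of its network, so 1 implies 2. By Proposition 2, a nonempty set is an interaction set exactly when no statement that splits it holds throughout the model. So 2 implies 3.

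Now assume that $\mathcal S(\mathcal N)=\mathcal S(\mathcal N')=\mathcal S$. For an arbitrary positive density $p$, define
$$h(K)=\mathbb E_{\mathrm{unif}}\big[p^K\log p^K\big],\qquad \iota_T=\sum_{K\subseteq T}(-1)^{|T\setminus K|}h(K),\qquad \Phi=\sum_{T\ne\emptyset,\ T\notin\mathcal S}\iota_T .$$
The function $\Phi$ depends on the network only through $\mathcal S$. By Möbius inversion, $h(K)=\sum_{T\subseteq K}\iota_T$. Hence the conditional mutual information $I(A;B\mid C)$ is the sum of $\iota_T$ over the sets $T\subseteq A\cup B\cup C$ that meet both $A$ and $B$.

Group the sets outside $\mathcal S$ by their last node $v$ in $\mathcal N$. Those not contained in the family of $v$ together contribute $I(v;Q_v\mid\mathrm{Pa}_v)$, where $Q_v$ is the set of predecessors of $v$ that are not parents. Each remaining set is $F\cup\{v\}$ with $F$ nonempty and silent, and
$$\iota_{F\cup\{v\}}=\sum_{\emptyset\neq F'\subseteq F}(-1)^{|F\setminus F'|}I(v;F').$$
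So $\Phi$ is a signed sum of mutual informations that vanish on $\mathcal M(\mathcal N)$. Each of them is smooth and nonnegative on the open simplex, so its gradient vanishes wherever it does. Hence every positive member of $\mathcal M(\mathcal N)$ is a critical point of $\Phi$. The same holds for $\mathcal N'$.

Write the coordinates of $p$ as $\eta=(p_T)_{T\in\mathcal S}$ and $\zeta=(p_T)_{T\notin\mathcal S}$. At the uniform distribution, $h(K)$ equals $\frac12\sum_{\emptyset\ne T\subseteq K}\|p_T\|_2^2$ up to terms of third order. Therefore $\Phi$ equals $\frac12\|\zeta\|_2^2$ up to terms of third order. By the implicit function theorem, near the origin the equation $\nabla_\zeta\Phi=0$ has exactly one solution $\zeta$ for each $\eta$.

By Proposition 1, each of the two models supplies such a solution for every small $\eta$. So their parametrizations agree near $\eta=0$. Choose $\eta$ there outside the two null sets of Theorem 1. The independencies of the resulting distribution are exactly the MD-separations of $\mathcal N$, and exactly those of $\mathcal N'$. So 3 implies 1. □

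**Proof of Corollary 2.** The interaction sets are those of the ordinary part together with the pure families. The pairs among them are the edges of the ordinary part. Every interaction set of the ordinary part is connected by these edges. A pure family is not, because its center has no ordinary edge to any of its parents. So $\mathcal S(\mathcal N)$ determines the two collections separately.

By Theorem 2, two ordinary DAGs have the same interaction sets exactly when they have the same model. This holds exactly when they have the same skeleton and immoralities [Verma and Pearl, 1990]. A second application of Theorem 2 completes the proof. □

**Proof of Proposition 3.** By Theorem 1, for almost every $P$ the variable $X$ is independent of $Y_1$ and dependent on each of $Z_1,Z_2,Y_2$. So no minimal dependence of $X$ contains $Y_1$, and the arrow $Y_1\to X$ violates minimal-dependence faithfulness.

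By Proposition 2, every I-map carries a directed star on each interaction set of $\mathcal N$. It therefore joins $Y_2$ to $Z_1$, $Z_2$ and $X$, and it has a further edge at $Y_1$. If it has only four edges, the star on $\{Z_1,Z_2,Y_2\}$ is centered at $Y_2$, and the star on $\{Y_1,Y_2,X\}$ is centered at $X$ or $Y_2$. The second choice would give $Z_1\perp X$. The first is the true DAG. □

**Proof of Theorem 3.** Interaction sets have at most $d+1$ elements. By Assumption 1 and Proposition 2, line 1 of the algorithm returns $\mathcal S=\mathcal S(\mathcal N)$. The bounds on the tests and on the running time are immediate.

*Step 1: Removal sequences are the equivalent networks.* Suppose that all nodes are removed one by one, each being removable from the current set $R$. Give each $v$ the pattern $\mathcal A_v(R)$ that it has at its removal. This defines an acyclic network. Its interaction sets are $\mathcal S$, because each set of $\mathcal S$ with at least two elements is recorded when its first member is removed. Conversely, a network with patterns in $\mathcal C$ and interaction sets $\mathcal S$ arises by removing its nodes in reverse topological order. By Theorem 2, these are exactly the equivalent networks with patterns in $\mathcal C$.

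*Step 2: Removal never gets stuck.* If $v\in R'\subseteq R$, then $\mathcal A_v(R')$ is a restriction of $\mathcal A_v(R)$. So a node removable from $R$ is removable from $R'$. In particular, the last node of any nonempty $R$, in the order of $\mathcal N$, is removable from $R$. Every partial removal sequence can therefore be completed, and line 3 is correct.

*Step 3: Cores.* Any set obtained from $V$ by removing nodes outside $T$ contains $\mathrm{core}(T)$. Otherwise, consider the first node of $\mathrm{core}(T)$ to be removed. It is removable from a superset of $\mathrm{core}(T)$, and hence from $\mathrm{core}(T)$. This contradicts the stopping rule in line 2.

*Step 4: Possible arrows.* Suppose that the condition in line 4 holds. Reach $\mathrm{core}(T)$, remove $v$, and complete the sequence. The resulting network contains $u\to v$. Conversely, suppose that an equivalent network contains $u\to v$, and let $T$ be the family of $v$ in it. In its removal sequence, $v$ is the first member of $T$ to be removed. By Steps 2 and 3, $v$ is removable from $\mathrm{core}(T)$.

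*Step 5: Certain adjacencies.* In a removal sequence, let $R$ be the current set when the first of $u,v$ is removed. The two nodes are adjacent in the resulting network exactly when $\{u,v\}\subseteq T\subseteq R$ for some $T\in\mathcal S$. By Step 3, $R\supseteq\mathrm{core}(\{u,v\})$, and by Step 2 equality is attained. So line 5 is correct. Steps 4 and 5 determine the dashed PDAG. □

**Proof of Corollary 3.** The tests involve at most $N^{2d+1}$ marginal tables, each with at most $r^{2d+1}$ cells. Apply Hoeffding's inequality to every event in every table. Except with probability
$$N^{2d+1}\,2^{r^{2d+1}}e^{-m\gamma^2/128}\le\alpha,$$
every empirical table $\hat P$ is at $\ell_1$-distance less than $\gamma/8$ from the true one. Define conditionals on null events arbitrarily. The triangle inequality gives
$$\|P(a,C)P(b\mid C)-\hat P(a,C)\hat P(b\mid C)\|_1\le\|P(a,C)-\hat P(a,C)\|_1+\|P(C)-\hat P(C)\|_1+\|P(b,C)-\hat P(b,C)\|_1 .$$
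So every discrepancy is estimated with error less than $4\cdot\gamma/8=\gamma/2$, and all tests are answered correctly. □

**Algorithm 1: MD-Elimination**

*Input:* the variables $V$, the bound $d$, the class $\mathcal C$, and independence tests for $P$.

1. Test all statements $a\perp b\mid C$ on at most $2d+1$ variables. Let $\mathcal S$ consist of the nonempty sets of size at most $d+1$ that no accepted statement splits.
2. To compute $\mathrm{core}(T)$, start from $R=V$ and remove removable nodes outside $T$ until there is none. The core is the remaining set.
3. Run line 2 with $T=\emptyset$, and give each node the pattern $\mathcal A_v(R)$ that it has at its removal. Output this network.
4. Mark $u\to v$ as *possible* if some $T\in\mathcal S$ contains $u$ and $v$, and $v$ is removable from $\mathrm{core}(T)$.
5. Mark $\{u,v\}$ as *certain* if some $T\in\mathcal S$ satisfies $\{u,v\}\subseteq T\subseteq\mathrm{core}(\{u,v\})$.
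6. Join each certain pair by a solid edge, directed if only one arrow is possible. Join every other pair that has a possible arrow by a dashed edge. Output this dashed PDAG.
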